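# Removing Jumps in Total Variation from High-Frequency Prices with Gaussian Noise and Leverage

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to analyze volatility is to clear the observed prices of jumps and then apply a method designed for continuous prices. This practice has been justified one estimator at a time. We determine when it can be made valid for all procedures at once.

Prices are observed with i.i.d. Gaussian noise of unknown variance. Volatility is bounded above and below, $\alpha$-Hölder in time, and Lipschitz in a continuous Markov factor that may be correlated with the price. The jumps have a compensator of bounded activity of order $r$. They may depend on the past in any way, but they do not feed back into volatility.

For $r<\min(1,2\alpha)$ we construct a randomized adjustment whose output approaches the jump-free data in total variation, at a polynomial rate. Limit theorems, tests and confidence intervals for continuous prices then carry over with the same constants. For $r>\min(1,2\alpha)$ no adjustment achieves this uniformly over the model. An adjustment that leaves jump-free data untouched fails to achieve it uniformly for every $r>0$.

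## 1 Introduction

High-frequency prices combine a continuous component, jumps and market microstructure noise. Most methods for volatility are first developed without jumps. Fan and Wang (2007) proposed a simple way to reuse such methods: locate the jumps with wavelets, subtract them, and treat the result as noisy observations of a continuous price. For finitely many jumps, independent of the rest of the model, they showed that two-scale and multi-scale realized volatility keep their convergence rates. They left infinitely many jumps as an open problem.

Later work has treated this problem statistic by statistic. Without noise, Aït-Sahalia and Jacod (2007) and Mancini (2009) showed that volatility can be estimated efficiently despite infinitely many jumps. Jacod and Reiß (2014) showed that the uniform rate deteriorates once the jump activity exceeds one. Estimators robust to both noise and jumps were developed by Podolskij and Vetter (2009), Christensen, Oomen and Podolskij (2010) and Bibinger and Winkelmann (2015, 2018), among others. Each new target has required a new analysis. See Liu (2026) for volatility of volatility and leverage.

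The proposal of Fan and Wang suggests a stronger goal. Can the data themselves be repaired, so that no statistic distinguishes them from data that never had jumps? This is a question about Le Cam deficiency. The closest results that we know are those of Reiß (2011), who proved asymptotic equivalence of the noisy continuous model to a Gaussian shift, and Mariucci (2015), who filtered out jumps with an explicit Markov kernel. The first has no jumps. The second concerns the drift, with known volatility, compound Poisson jumps and no noise.

In this paper we answer the question for Gaussian noise and volatility of the form $\sigma(t,V_t)$, where $V$ is a continuous Markov factor and $\sigma$ is $\alpha$-Hölder in time. Leverage is allowed. The jumps may be infinitely many, state dependent, self-exciting, or triggered by past prices and past noise, subject to a bound on their activity $r$. There are three findings.

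1. If $r<\min(1,2\alpha)$, one explicit adjustment reproduces the law of the whole jump-free sample in total variation. For diffusive volatility this covers every $r<1$.
2. If $r>\min(1,2\alpha)$, every adjustment fails in the worst case over the model. Roughness of volatility can therefore prevent the removal even of jumps of finite variation.
3. For every $r>0$, a rule that leaves jump-free data unchanged fails in the worst case. False alarms are necessary.

The construction draws on ideas from other areas. Repairing a sample in distribution is the aim of the sampling correctors of Canonne, Gouleakis and Rubinfeld (2018). Redrawing data given nearly sufficient statistics is related to Barber and Janson (2022). Our random margins use the Laplace mechanism of Dwork, McSherry, Nissim and Smith (2006). The negative results use sign priors in the manner of Brown and Zhang (1998), sparse mixture calculations as in Ingster (1997) and Donoho and Jin (2004), and the imitation of variance by small jumps as in Jacod and Reiß (2014).

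Section 2 gives the model. Section 3 constructs the adjustment. Section 4 derives its consequences for volatility and shows that its range cannot be enlarged beyond the boundary. Section 5 concludes, and Section 6 contains the conditions and proofs.

## 2 Nonparametric volatility model

We observe $Y=(Y_0,\dots,Y_n)$, where

$$Y_i=Y_i^c+J_{i/n},\qquad Y_i^c=X^c_{i/n}+\varepsilon_i,\tag{1}$$

and the $\varepsilon_i$ are i.i.d. $N(0,\eta^2)$. The continuous part of the log price satisfies

$$dX^c_t=\mu(t,V_t)\,dt+\sigma(t,V_t)\,dW_t,\qquad dV_t=a(t,V_t)\,dt+dB_t.\tag{2}$$

Here $B$ is a Brownian motion of fixed dimension and $W=\rho'B+(1-|\rho|^2)^{1/2}W^\perp$, so the vector $\rho$ describes leverage. The function $\sigma$ is $\alpha$-Hölder in $t$ and Lipschitz in $v$. The process $J$ is the sum of its jumps, and its predictable compensator $\nu_t(dx)\,dt$ obeys

$$\int(|x|^r\wedge1)\,\nu_t(dx)\le A.\tag{3}$$

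All of $\mu,\sigma,a,\rho,\eta,\nu$ are unknown. Write $\mathcal C(\alpha,r)$ for the class of models satisfying Conditions (A1)–(A3) in Section 6.

An *adjustment* is a possibly randomized map from $Y$ to a vector $Y^*$ of the same length. We want $\|\mathcal L(Y^*)-\mathcal L(Y^c)\|\to0$, where $\|P-Q\|=\sup_G|P(G)-Q(G)|$.

## 3 Jump analysis

Put $N=n^{1/2}$ and $\lambda=\log n$, and let $y_i=N^{1/2}(Y_i-Y_{i-1})$ be the rescaled return at tick $i$. Set

$$m=N\lambda^2,\qquad L=\lambda^8,\qquad h=n^{-1/4}/\lambda .$$

Divide the ticks into *cells* of $NL$ ticks, and group the cells into *blocks* of $nh$ ticks. These two lengths matter only up to a factor of two, and integer parts are suppressed.

### 3.1 Local statistics

Given pilot values $\hat\sigma,\hat\eta$, let $\Gamma$ be the doubly infinite covariance matrix of the returns when volatility is constant. It has diagonal entries $\hat\sigma^2/N+2\hat\eta^2N$, adjacent entries $-\hat\eta^2N$, and inverse

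$$(\Gamma^{-1})_{ij}=gq^{|i-j|},\qquad q+q^{-1}=2+\frac{\hat\sigma^2}{\hat\eta^2n},\qquad g=\frac1{\hat\eta^2N(q^{-1}-q)},$$

with $0<q<1$. Thus $1-q\sim\hat\sigma/(\hat\eta N)$ and $g\sim1/(2\hat\sigma\hat\eta)$. Let $\Pi$ and $\Xi$ be $\Gamma^{-1}$ and $\Gamma^{-2}/N$ with the entries for $|i-j|>m$ set to zero. Define

$$Z_i=g^{-1/2}(\Pi y)_i .$$

By summation by parts, $Z_i$ is essentially a wavelet coefficient of the price, for the wavelet $\operatorname{sign}(u)e^{-|u|}$ at a scale of order $n^{-1/2}$. Such exponential weights are known to be optimal for pre-averaging (Koike, 2017). For an interval $H$ of ticks let

$$S_H=\sum_{i\in H}y_i,\qquad E_H=\sum_{i\in H\text{ or }j\in H}\Pi_{ij}y_iy_j,\qquad Q_H=\sum_{i\in H\text{ or }j\in H}\Xi_{ij}y_iy_j .$$

The term $-E_H/2$ is the working log likelihood of $y_H$. The statistic $Q_H$ carries the local information on volatility, and $S_H$ carries that on leverage.

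### 3.2 Data adjustment

The idea is as follows. The sample holds about $N$ effective observations, and up to $N^{r/2}$ of them contain a noticeable jump. We use a low threshold, which produces about $N^{1-\kappa}$ false alarms, and redraw the data around every alarm. The true jumps disappear in the fluctuations of the false alarms if $N^r\ll N^{1-\kappa}$. Each redraw costs about $N^{-2\alpha}$ in squared Hellinger distance, so the total cost vanishes if $N^{1-\kappa}\ll N^{2\alpha}$. Both requirements can be met exactly when $r<2\alpha$.

Fix $\kappa\in(0,1)$ and let $D=(2\kappa\log N)^{1/2}$. Leave the first block unchanged and process the others in order. Within a block, only cells at least $3\lambda^2$ cells away from both ends are inspected.

**Step 0 (pilots).** Let $\hat\eta^2$ be the mean of $y_i^{*2}/(2N)$ over the blocks already processed. Cut the preceding block into stretches of $N$ ticks. On each, form $U=\sum w_iy_i^*$ with $w_i=\min(i-1,N-i)/N$. Define $\hat\sigma^2$ by equating the mean of $U^2$ with

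$$\hat\sigma^2N^{-1}\sum w_i^2+\hat\eta^2N\sum(w_{i+1}-w_i)^2 .$$

If a pilot variance is not positive, leave the block unchanged.

**Step 1 (large jumps).** Call a cell *loud* if it contains a tick with $|Z_i|>\lambda$. Mark the loud cells and their neighbors. For each maximal run $H$ of marked cells, redraw $y_H$ from the density proportional to $e^{-E_H/2}$, holding the other returns fixed. Recompute $Z$.

**Step 2 (censoring).** A cell raises an *alarm* if it contains a tick with $|Z_i|>D$, or if an independent coin with success probability $N^{-\kappa}$ succeeds. Each cell has independent left and right *margins*, with

$$P(\text{margin}=j)\propto2^{-|j-\lambda^2|},\qquad1\le j\le2\lambda^2 .$$

Censor each alarm cell and, on each side of it, as many cells as its margin, stopping early if another alarm is met. The maximal runs of censored cells are the *zones*.

**Step 3 (imputation).** For a zone $H$, let $w_H(y)$ be the product of two factors. The first is the probability, over coins and margins, that the alarms inside $H$ censor exactly $H$. The second is the indicator that $|Z_i|\le D$ at all inspected ticks outside $H$ within distance $m$ of it. Redraw $y_H$ from the density proportional to $e^{-E_H/2}w_H(y)$, conditionally on the present values of $S_H$ and $Q_H$.

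Call the resulting returns $y^*$, and put $Y_i^*=Y_0+N^{-1/2}\sum_{j\le i}y_j^*$. The only tuning parameter is $\kappa$. Let $V^h$ be the vector of values of $V$ at the ends of the blocks.

**Theorem 1.** *Let $0<\alpha\le1/2$, $0\le r<2\alpha$ and $1-2\alpha<\kappa<1-r$. Under model (1)–(3) with Conditions (A1)–(A3), uniformly over $\mathcal C(\alpha,r)$,*

$$\|\mathcal L(Y^*,V^h)-\mathcal L(Y^c,V^h)\|\le n^{-(1-r-\kappa)/4+o(1)}+n^{-(\kappa-1+2\alpha)/4+o(1)} .$$

*For $\kappa=1-\alpha-r/2$ the bound is $n^{-(2\alpha-r)/8+o(1)}$.*

For $\alpha>1/2$ the theorem applies with $\alpha=1/2$, so it covers all $r<\min(1,2\alpha)$.

The procedure does not use the constant $A$. Stopping therefore gives convergence, without a rate, when the bounds hold only locally and $V$ does not explode. An example is the geometric Ornstein–Uhlenbeck volatility with leverage simulated by Fan and Wang (2007), for which every $r<1$ is allowed. By conditioning, the coefficient functions may also be $\mathcal F_0$-measurable. This covers fractional volatility independent of the Brownian motions in (2), for $r$ below one and below twice the Hurst index.

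## 4 Volatility analysis

### 4.1 Inference from adjusted data

By Theorem 1, every test has asymptotically the same size and power on $Y^*$ as on $Y^c$. The integrated volatility $\Theta=\int_0^1\sigma^2(t,V_t)\,dt$ is random, which is why $V^h$ was included in the theorem.

**Theorem 2.** *Under the conditions of Theorem 1, let $T_n$ and $U_n$ be any statistics. If*

$$\big(n^{1/4}\{T_n(Y^c)-\Theta\},\ U_n(Y^c)\big)$$

*converges in law, then it converges to the same limit when $Y^c$ is replaced by $Y^*$. The same holds for any target $\int_0^1F(t,V_t)\,dt$ with $F$ bounded and uniformly Lipschitz in $v$.*

Taking $U_n$ to be a standard error shows that confidence intervals keep their asymptotic coverage and length. The theorem applies to multi-scale, kernel, pre-averaging and likelihood estimators whenever their jump-free limit theorems hold. In particular, an estimator that attains the efficient variance $8\eta\int_0^1\sigma^3dt$ of Reiß (2011) continues to attain it.

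### 4.2 The boundary for jump removal

**Theorem 3.** *Let $0<\alpha\le1$ and $\min(1,2\alpha)<r\le2$. For every sequence of adjustments,*

$$\sup_{\mathcal C(\alpha,r)}\|\mathcal L(Y^*)-\mathcal L(Y^c)\|\to1 .$$

*This remains true if the supremum is restricted to deterministic volatility, zero drift, $\eta=1$, and independent, possibly inhomogeneous, compound Poisson jumps.*

For $r>1$, small jumps imitate variance. For $2\alpha<r<1$ the obstruction is different. The locations of the large coefficients $Z_i$ carry information on the fine structure of volatility, which must be kept. They also carry information on the jump intensity, which must be erased. No adjustment can do both.

### 4.3 Detection and subtraction

Call an adjustment *conservative* if $P(Y^*=Y)\to1$ in the driftless, jump-free model with $\sigma=\eta=1$. Any rule that subtracts detected jumps and estimates their number consistently is conservative.

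**Theorem 4.** *For every $r>0$ and every conservative sequence of adjustments, the supremum in Theorem 3 tends to one, even when it is further restricted to $\sigma\equiv1$.*

This does not affect the validity of such rules for particular estimators. It shows that they cannot be uniformly valid for all procedures.

## 5 Conclusions

Under Gaussian noise and the volatility model (2), jumps of activity $r$ can be removed uniformly in total variation if $r<\min(1,2\alpha)$, and cannot if $r>\min(1,2\alpha)$. Below this boundary, leverage and endogenous jumps are no obstacle, and theory developed for continuous prices applies directly to the adjusted data.

We have not treated the boundary case, non-Gaussian noise, jumps in volatility, or rough volatility correlated with the price. The results are asymptotic. The logarithmic constants in Section 3 were chosen for the proofs, and a finite-sample implementation needs separate study.

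## 6 Technical conditions and proofs

Fix $A\ge2$. All processes are adapted to a right-continuous filtration $(\mathcal F_t)$, with $\varepsilon_i$ revealed at time $i/n$. We take $X^c_0=0$ and $V_0$ deterministic.

**(A1)** $B$, $W^\perp$ and $(\varepsilon_i)$ are independent. For each $t$, the increments of $(B,W^\perp)$ after $t$ and the $\varepsilon_i$ with $i/n>t$ are jointly independent of $\mathcal F_t$. The $\varepsilon_i$ are i.i.d. $N(0,\eta^2)$, with $1/A\le\eta\le A$, and $|\rho|\le1-1/A$.

**(A2)** The functions $a$ and $\mu$ are measurable and bounded by $A$, and $V$ is the strong solution in (2). Also $1/A\le\sigma\le A$ and $|\sigma(t,v)-\sigma(s,w)|\le A(|t-s|^\alpha+|v-w|)$.

**(A3)** $J$ is the absolutely convergent sum of its jumps, and its compensator satisfies (3).

### 6.1 Conventions

A quantity is *negligible* if it is $O(n^{-c})$ for every $c$, uniformly over the class and over positions in the sample. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The symbol $\tilde O$ hides a fixed power of $\lambda$.

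We write $P\preceq cQ$ if $P(G)\le cQ(G)$ up to a negligible error, uniformly in $G$. This relation is preserved by Markov kernels.

Let $\mathfrak h$ be the Hellinger distance. Its square is subadditive over independent components. For laws built from successive kernels, it is at most the sum of uniform bounds on $\mathfrak h^2$ for the kernels.

We use two standard Gaussian facts. In both, the first law has been standardized to $N(0,\mathrm{Id})$.

**(G1)** Suppose the mean of the second law has length at most $s\le1/2$, and its covariance is within $s$ of the identity in Frobenius norm. Then the log likelihood ratio is $O(\lambda^2s)$ w.o.p. under both laws.

**(G2)** Suppose only the means differ, by a vector of length $s$, and let $0\le f\le1$. Then $|E_1f-E_0f|\le s$. If $s\le C/\lambda$, then also $|E_1f-E_0f|\le C'\lambda s\,E_0f+s\cdot\text{negligible}$.

For an interval $I=\{i_0+1,\dots,i_1\}$ define the extended return vector

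$$\bar y=(y_{i_0+1}+N^{1/2}\varepsilon_{i_0},\ y_{i_0+2},\dots,y_{i_1},\ -N^{1/2}\varepsilon_{i_1}),$$

and let $\Delta V$ be the increment of $V$ over $I$. The extended vectors of consecutive intervals, together with $\varepsilon_0$, determine the data. Without jumps, the law $P_I$ of $(\bar y,\Delta V)$ given the past depends only on the initial value of $V$. For constant $\hat\sigma,\hat\eta$ and no drift, $\bar y\sim N(0,\Gamma_I)$, where

$$w'\Gamma_Iw=\frac{\hat\sigma^2}N\sum_{i\in I}w_i^2+\hat\eta^2N\sum_{i\in I}(w_{i+1}-w_i)^2.\tag{4}$$

Call the pilots of block $k$ *good* if $\hat\sigma^2$ is within $\lambda^4N^{-\alpha/2}$ of the value of $\sigma^2$ at the start of the block, and $|\hat\eta^2-\eta^2|\le\lambda^4(knh)^{-1/2}$. In Sections 6.2 and 6.3 the pilots are fixed and good, and $N\le|I|=\tilde O(N)$.

### 6.2 Local approximations

Let $I_0=\operatorname{diag}(1,\dots,1,0)$ and $\Xi_I=\Gamma_I^{-1}I_0\Gamma_I^{-1}/N$.

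**Lemma 1.** *(a) We have $\max_iw_i^2\le Cw'\Gamma_Iw$. In particular, the entries of $\Gamma_I^{-1}$ are bounded.*

*(b) If $i$ is at least $2m$ ticks from the ends of $I$, the $i$th rows of $\Gamma_I^{-1}$ and $\Xi_I$ differ negligibly from those of $\Pi$ and $\Xi$.*

*Proof.* For $|i-j|\le N$ we have $w_i^2\le2w_j^2+2N\sum_l(w_{l+1}-w_l)^2$. Averaging over $j$ gives (a).

Suppose $i$ is at least $m$ ticks from the ends. Since $q^m\le e^{-c\lambda^2}$, the matrix $\Gamma_I$ maps $(gq^{|i-j|})_j$ to the unit vector $e_i$ plus a negligible vector. With (a), this proves the claim for $\Gamma_I^{-1}$. Multiplying these exponentially decaying rows proves it for $\Xi_I$. ∎

Let $\sigma_0$ be the volatility at the start of $I$, and let $S$ be the sum of the entries of $\bar y$. Define a law $\hat P_I$ by

$$\bar y\sim N(0,\Gamma_I),\qquad\Delta V\mid\bar y\ \sim\ N\Big(\frac{\rho S}{\sigma_0N^{1/2}},\ \frac{|I|}n(\mathrm{Id}-\rho\rho')\Big).\tag{5}$$

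**Lemma 2.** *Let $I$ lie in block $k$, and suppose that $\sigma_0^2-\hat\sigma^2=\tilde O(N^{-\alpha/2})$. Put $\delta_k=N^{-\alpha}+(kNh)^{-1/2}$. Then, w.o.p. under both laws,*

$$\log\frac{dP_I}{d\hat P_I}=\text{constant}+\tfrac12(\sigma_0^2-\hat\sigma^2)\,\bar y'\Xi_I\bar y+\tilde O(\delta_k),\tag{6}$$

*and the right side is $o(1)$. In particular, $P_I\preceq2\hat P_I$ and $\hat P_I\preceq2P_I$.*

*Proof.* First compare the true model with the one in which $a=\mu=0$ and $\sigma\equiv\sigma_0$, retaining the whole path of $V$. By Girsanov's theorem, the log likelihood ratio of this path is $\tilde O(N^{-1/2})$ w.o.p. Given the path, $\bar y$ is Gaussian in both models, with covariance comparable to $\Gamma_I$.

W.o.p., $\sigma-\sigma_0=\tilde O(N^{-\alpha})$ on $I$. The covariances then differ by a diagonal matrix with entries $\tilde O(N^{-1-\alpha})$. By Lemma 1(a), its standardized Frobenius norm is $\tilde O(N^{-\alpha})$. The difference of the means has partial sums

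$$N^{1/2}\int(\mu-\sigma\rho'a)\,dt+N^{1/2}\int(\sigma-\sigma_0)\rho'dV .$$

These are $\tilde O(N^{-\alpha})$ w.o.p., by the exponential martingale inequality. Summation by parts, (4) and Lemma 1(a) give the same bound for the standardized length of the difference. By (G1), the log likelihood ratio is at most $\delta=\tilde O(N^{-\alpha})$ in absolute value, w.o.p.

Each law is thus $\preceq e^\delta$ times the other, and this passes to the marginal laws of $(\bar y,\Delta V)$. Apply it to the sets where the marginal log ratio is above $2\delta$ or below $-2\delta$. Both sets have negligible probability.

In the constant model, $S=N^{1/2}\sigma_0\Delta W$, and $B-\rho W$ is independent of $W$. Hence $\Delta V$ has the conditional law in (5), and it remains to change the law of $\bar y$.

Replacing $\eta$ by $\hat\eta$ changes the standardized covariance by at most $C|\eta^2-\hat\eta^2||I|^{1/2}=\tilde O(\delta_k)$ in Frobenius norm, so (G1) applies again.

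Finally, let $s=\sigma_0^2-\hat\sigma^2$, $z=\Gamma_I^{-1/2}\bar y$ and $K=\Gamma_I^{-1/2}I_0\Gamma_I^{-1/2}/N$. Then $\|K\|\le C$ and $\operatorname{tr}K=\tilde O(1)$. The remaining log likelihood ratio is

$$-\tfrac12\log\det(\mathrm{Id}+sK)+\tfrac12s\,z'Kz-\tfrac12s^2z'K^2(\mathrm{Id}+sK)^{-1}z .$$

W.o.p. the first two terms are $\tilde O(|s|)$ and the last is $\tilde O(N^{-\alpha})$. Since $z'Kz=\bar y'\Xi_I\bar y$, this proves (6). ∎

**Lemma 3.** *Let $F$ be $\mathcal G$-measurable and $n^{-1}\le\delta\le1$. Suppose that $|\log(dP/dQ)|\le1$ and $|\log(dP/dQ)-F|\le\delta$ w.o.p. under both laws. Then $\mathfrak h\{P(\cdot\mid\mathcal G),Q(\cdot\mid\mathcal G)\}\le C\delta$ w.o.p.*

*Proof.* Let $\Omega$ be the event in the hypothesis. The two laws have the same negligible events. By Markov's inequality, w.o.p. both conditional laws give $\Omega^c$ probability at most $n^{-2}$. After further conditioning on $\Omega$, their density ratio lies between $e^{-2\delta}$ and $e^{2\delta}$. ∎

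The next lemma says that the two retained statistics hardly reveal a jump.

**Lemma 4.** *Let $\bar y\sim N(0,\Gamma_I)$, and let $H$ be a cell at least $2m$ ticks from the ends of $I$. Put $\mathsf T(\bar y)=(\bar y_{H^c},S_H,Q_H)$. For $\tau\in H$ and $|x|\le C\lambda$,*

$$\mathcal L\{\mathsf T(\bar y+xe_\tau)\}\preceq C'\mathcal L\{\mathsf T(\bar y)\}.$$

*Proof.* The row sums of $\Pi$ are $O(N)$, so $x1_H/|H|$ has standardized length $O(\lambda L^{-1/2})$. By (G2), it suffices to treat the shift $v=x(e_\tau-1_H/|H|)$, which changes neither $\bar y_{H^c}$ nor $S_H$.

Condition on these, and write the remaining randomness as a standard Gaussian vector $z$. The shift becomes a vector $v_0$ with $|v_0|\le C\lambda$. The statistic $Q_H$ becomes a quadratic polynomial in $z$, with Hessian $2K$, say.

Since $\Gamma^{-2}/N\le\hat\sigma^{-2}\Gamma^{-1}$, we have $\|K\|\le C$. Without the constraint on $S_H$, and up to negligible errors, the corresponding matrix is

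$$\Pi_{HH}^{-1/2}\,\Xi_{HH}\,\Pi_{HH}^{-1/2}\ \ge\ \Pi_{HH}/N .$$

The right side has squared Frobenius norm at least $cL$. Restriction to a hyperplane loses only a constant, so $\|K\|_F^2\ge c'L$.

Let $f$ be smooth with values in $[0,1]$ and bounded derivatives. For $0\le s\le1$, put $p(s)=Ef\{\mathsf T(\bar y+sv)\}$. Write $\gamma=2Kz+b$ for the gradient of $Q_H$ at $z+sv_0$. Gaussian integration by parts along the vector field $\langle\gamma,v_0\rangle\gamma/|\gamma|^2$ gives $p'(s)=E[f\cdot\Lambda]$, where

$$\Lambda=\frac{\langle\gamma,v_0\rangle(\langle z,\gamma\rangle-2\operatorname{tr}K)-2\langle Kv_0,\gamma\rangle}{|\gamma|^2}+\frac{4\langle\gamma,v_0\rangle\langle K\gamma,\gamma\rangle}{|\gamma|^4}.$$

We have $Ee^{-u|\gamma|^2}\le\det(\mathrm{Id}+8uK^2)^{-1/2}\le(1+Cu)^{-cL}$, so each fixed negative moment of $|\gamma|$ is bounded. This justifies the integration by parts and makes $E\Lambda^2$ at most polynomial in $n$.

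Let $\varsigma^2=\|K\|_F^2+|b|^2\ge c'L$. By Gaussian concentration, w.o.p. $|\gamma|\ge c\varsigma$ and $|\langle z,\gamma\rangle-2\operatorname{tr}K|\le C\lambda\varsigma$. Moreover, $\langle\gamma,v_0\rangle=2v'\Xi(\bar y+sv)$ is Gaussian with mean and variance $O(\lambda^2)$, so it is $O(\lambda^2)$ w.o.p. Hence $|\Lambda|\le C\lambda^3L^{-1/2}\le1$ w.o.p.

It follows that $p'\le p+\text{negligible}$, and so $p(1)\le e\,p(0)+\text{negligible}$. The error is uniform in $f$, so the bound extends to indicators. ∎

### 6.3 The effect of jumps

Assume $r<1$ and put $\beta=N^{r/2-1}$. Fix $C_1$ such that $C_1g^{1/2}\ge2$ for all good pilots. We first replace arbitrary predictable jumps by rare contamination of cells.

**Lemma 5.** *Let $I$ be a cell, and condition on any part of the past that includes the initial value of $V$. There is a common $\beta'=\tilde O(\beta)$ such that the law of $(\bar y,\Delta V)$ is within $\tilde O(\beta^2)$, in total variation, of*

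$$(1-\beta')P_I+\beta'P',\qquad\text{where } P'\preceq\tilde O(1)\,(P^{(1)}+P^{(2)}).$$

*Each $P^{(j)}$ is the law of $(\bar y^\circ+xe_\tau,\Delta V)$, with $(\bar y^\circ,\Delta V)\sim P_I$ and $\tau\in I$. Under $P^{(1)}$, the pair $(\tau,x)$ is independent of $(\bar y^\circ,\Delta V)$, its law does not depend on the past, and $|x|\le C_1\lambda$. Under $P^{(2)}$, we have $|x|>C_1\lambda$ and the dependence is arbitrary.*

*Proof.* Multiply time by $N$, so that the cell becomes $(0,L]$, and multiply jump sizes by $N^{1/2}$. By (3), the new compensator satisfies $\int(|x|\wedge1)\tilde\nu_u(dx)\le A\beta$. Let $\tau(u)$ be the tick containing $u$, and let $\bar y(u)$ be the vector formed with the jumps before $u$ only. For smooth $f$ with values in $[0,1]$ and bounded derivatives, put

$$\Psi_u(x)=E[f(\bar y(u)+xe_{\tau(u)},\Delta V)\mid\text{past at }u].$$

By (A1), $\Psi$ has a predictable version away from the sampling times. There are almost surely no jumps at those times.

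Given the past at $u$ and the path of $B$, the vector $\bar y(u)$ is Gaussian. Its covariance form dominates a constant times the part of (4) after $u$. As in Lemma 1(a), the standardized length of $e_{\tau(u)}$ is therefore at most $C\omega_u$, where $\omega_u=1+(L-u)^{-1/2}$.

Call a jump *small* if $|x|\le1/(\lambda\omega_u)$, and *large* otherwise. Large jumps have rate at most $A\beta\lambda\omega_u$. Let $T$ be the time of the first one, so that $P(T\le L)=\tilde O(\beta)$.

Adding the jumps in time order changes $f$ by absolutely summable increments. We condition each increment on the past at its jump time and then use the compensator. By (G2), the jumps after $T$ change $Ef$ by at most

$$P(T\le L)\cdot C\beta\int_0^L\omega_u\,du=\tilde O(\beta^2).$$

Discard them. With $p(u)=E[f(\bar y(u),\Delta V);\,T\ge u]$, the resulting law $Q$ satisfies

$$Qf=p(L)+\int_0^LE\Big[1_{\{T\ge u\}}\int_{\rm large}\Psi_u(x)\,\tilde\nu_u(dx)\Big]du,\tag{7}$$

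and, for almost every $u$,

$$p'(u)=E\,1_{\{T\ge u\}}\Big[\int_{\rm small}\{\Psi_u(x)-\Psi_u(0)\}\,\tilde\nu_u(dx)-\tilde\nu_u({\rm large})\Psi_u(0)\Big].$$

By (G2), $|p'(u)|\le C\beta\lambda\omega_u\,p(u)+\omega_u\cdot\text{negligible}$. Gronwall's inequality gives, with $\beta'=C\beta\lambda L$,

$$|p(u)-P_If|\le\beta'P_If+\text{negligible}.\tag{8}$$

Consider the large jumps in (7) with $|x|\le C_1\lambda$. Round $x$ toward zero to a point $x_j=j/(\lambda\omega_u)$, $j\ne0$. By (G2), $\Psi_u(x)\le C\Psi_u(x_j)+\text{negligible}$. The jumps rounded to $x_j$ have rate at most $A\beta/(|x_j|\wedge1)$. These deterministic bounds, summed over $j$ and integrated over $u$, total $\tilde O(\beta)$. Applying (8) to the translated functions $f(\cdot+x_je_{\tau(u)},\cdot)$ bounds this part of (7) by $\tilde O(\beta)P^{(1)}f$, up to a negligible error.

The jumps with $|x|>C_1\lambda$ have rate at most $A\beta$. By (8), on this part of (7) the measure of $(\bar y(T),\Delta V)$ is $\preceq\tilde O(\beta)P_I$. Disintegrating $(\tau,x)$ with respect to that pair gives the bound $\tilde O(\beta)P^{(2)}f$.

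All errors are uniform in $f$, so the bounds extend to indicators. By (7) and (8), $Q-(1-\beta')P_I$ has negligible negative part. Let $P'$ be its normalized positive part. The term $2\beta'P_I$ in the upper bound is absorbed by allowing $x=0$ in $P^{(1)}$. ∎

Now let $R=\lambda^5$. Let $I$ consist of $2R+1$ inspected cells, numbered $-R,\dots,R$, and suppose that $I$ satisfies the hypothesis of Lemma 2. We compare two experiments. In the *clean* experiment, all cells are jump-free. In the *contaminated* experiment, cell $0$ is drawn from $P'$ and the others are jump-free.

In either experiment, carry out Step 1 for the loud cells among $-1,0,1$. Then form a *record*. It contains $\Delta V$, the coins and margins of the cells other than $-1,0,1$, and the following further items.

- If cell $0$ has no alarm, it contains $\bar y$ and the remaining coins and margins.
- If cell $0$ has an alarm, it contains $\mathsf T(\bar y)$ with $H$ equal to cell $0$, and a pair $(j_-,j_+)$. Here $j_-$ is the first alarm among $-1,0,1$ minus its left margin, and $j_+$ is the last such alarm plus its right margin.

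W.o.p. no cell $j$ with $2\le|j|\le5$ is loud. On this event, *the adjustment can be completed from the record and the data outside $I$*. This needs checking only when cell $0$ has an alarm. The rest of Step 1 and the alarms outside cells $-1,0,1$ do not involve cell $0$. Those alarms, their margins and $(j_-,j_+)$ determine the zones. For the zone containing cell $0$, the statistics $S$ and $Q$ differ from those of cell $0$ by terms that do not involve this cell.

**Lemma 6.** *The contaminated law of the record is $\preceq\tilde O(N^\kappa)$ times its clean law.*

*Proof.* By Lemmas 2 and 5, we may start from $(\bar y^\circ,\Delta V)\sim\hat P_I$ in both experiments. In the contaminated one we add a single jump of type $P^{(1)}$ or $P^{(2)}$. In the clean experiment, Step 1 is idle w.o.p. For a jump of the second type, it acts w.o.p.

When Step 1 acts, it redraws one of at most seven intervals $H$, each containing cell $0$. For fixed $H$, the result does not depend on the jump, and by Lemma 1(b) its law differs negligibly from $N(0,\Gamma_I)$. A trapezoidal $w$ in (4) shows that the variance of $S_H$ given the other coordinates is $O(L)$.

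In all cases, therefore, the final sum $S$ is within $C\lambda L^{1/2}$ of the sum of $\bar y^\circ$, w.o.p. This moves the conditional mean in (5) by a standardized length $O(\lambda R^{-1/2})$. By (G2), at the cost of a constant factor, we may generate $\Delta V$ from the final $S$. The rest of the record determines $S$, so $\Delta V$ can now be omitted. Three cases remain.

*Step 1 acts.* By the preceding remarks, this part of the law is $\preceq7$ times the clean law.

*Step 1 is idle and cell $0$ has no alarm.* Fix $(\tau,x)$ with $|x|\le C_1\lambda$. The likelihood ratio of the shifted vector is

$$\exp\{x(\Gamma_I^{-1}\bar y)_\tau-x^2(\Gamma_I^{-1})_{\tau\tau}/2\}.$$

W.o.p. this is at most $2e^{Z_\tau^2/2}$, and $e^{Z_\tau^2/2}\le e^{D^2/2}=N^\kappa$ because there is no alarm.

*Step 1 is idle and cell $0$ has an alarm.* Let $\pi_0$ be the law of (minus a left margin, a right margin). Given the data and coins, $(j_-,j_+)$ has law $\pi_0$ shifted by at most one in each coordinate. The extreme margins have negligible probability, so this law and $\pi_0$ are each $\preceq4$ times the other. By Lemma 4, this part of the contaminated law is $\preceq C\,\mathcal L\{\mathsf T(\bar y^\circ)\}\otimes\pi_0$, where we omit the independent outer coins and margins. That product is $\preceq CN^\kappa$ times the clean law, because the coin of cell $0$ alone causes an alarm with probability $N^{-\kappa}$. ∎

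### 6.4 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Let $O=(Y^*,V^h)$. Let $O_0$ be the same object computed from jump-free input, and let $O^c=(Y^c,V^h)$.

*Pilots.* When computed from $O^c$, all pilots are good w.o.p. Given the past, each $U$ in Step 0 is sub-Gaussian. Its second moment is within $O(N^{-\alpha})$ of the expression in Step 0, evaluated at the current volatility and the true $\eta$. Martingale concentration over $Nh$ stretches gives an error $O\{\lambda^3(Nh)^{-1/2}\}$ w.o.p. Volatility varies by $O(\lambda h^\alpha)$ over a block w.o.p. As $\alpha\le1/2$, both errors are $o(\lambda^4N^{-\alpha/2})$. The bound for $\hat\eta^2$ follows from concentration of the squared noise increments.

*Part 1: the adjustment nearly preserves the jump-free law.* Consider block $k$, given the past, with good pilots. The hypothesis of Lemma 2 holds w.o.p. throughout the block.

Under $\hat P_I$, and away from the ends of $I$, each $Z_i$ has variance $1$ and $Z_i-Z_j$ has variance $O(|i-j|/N)$, up to negligible errors. Thus Step 1 is idle w.o.p. Also, w.o.p. each $Z_i$ is within $1$ of the value at the nearest point of a grid of spacing $N/\lambda^2$. A union bound shows that a cell has an alarm with probability at most $N^{-\kappa+o(1)}$.

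Under $\hat P_I$ the returns are 1-dependent, so alarms in nonadjacent cells are independent. A run of $\lambda^4$ censored cells requires at least $\lambda^2/5$ alarms nearby. Hence w.o.p. every zone has at most $\lambda^4$ cells.

Enlarge each zone by $3m$ ticks on both sides to form a window. The windows are disjoint. Let $\mathcal G$ be generated by the zones, the returns outside them, the pairs $(S_H,Q_H)$, and the values of $(V,\varepsilon)$ at the ends of the windows and of the block.

Given the data, the probability of a specified collection of zones is $\prod_Hw_H(y)$ times a function of the returns outside the zones. By the Markov property, the vectors $y_H$ are therefore independent given $\mathcal G$. Each has its conditional law under $P_I$, for its window $I$, weighted by $w_H$.

Fix a possible zone $H$ of at most $\lambda^4$ cells, with window $I$. Modify $\hat P_I$ so that, given the other coordinates of $\bar y$, the vector $y_H$ has density proportional to $e^{-E_H/2}$. By Lemma 1(b), this changes the log density negligibly w.o.p. To both $P_I$ and the modified law, adjoin a Bernoulli variable with success probability $w_H$. Condition on this variable and on $(\bar y_{H^c},S_H,Q_H,\Delta V)$.

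On success, the first conditional law is the true law of $y_H$ given $\mathcal G$. The second is exactly the law used in Step 3, because $\Delta V$ in (5) depends on $\bar y$ only through $S$.

By Lemma 1(b), $\bar y'\Xi_I\bar y$ equals $Q_H$ plus a function of $\bar y_{H^c}$, up to a negligible error w.o.p. The leading terms of (6) are thus fixed by the conditioning. Lemma 3 bounds the Hellinger distance between the two conditional laws by $\tilde O(\delta_k)$ w.o.p. There are polynomially many $H$, and $P(H\text{ is a zone}\mid y)\le w_H(y)$. So this bound holds w.o.p. for all realized zones.

The expected number of zones in the block is at most $hN^{1-\kappa+o(1)}$. The adjusted and unadjusted laws of the block's $(\bar y,\Delta V)$ therefore satisfy $\mathfrak h^2\le hN^{1-\kappa+o(1)}\delta_k^2$. Summing over the blocks gives

$$N^{-\kappa+o(1)}\Big(N^{1-2\alpha}+\sum_{k\le 2/h}k^{-1}\Big)=N^{1-\kappa-2\alpha+o(1)} .$$

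This bounds $\mathfrak h^2$ between $O^c$ and the version of $O_0$ that stops adjusting at the first bad pilot. That version equals $O_0$ unless it has a bad pilot. The probability of this is at most its total variation distance from $O^c$, plus a negligible term. Hence

$$\|\mathcal L(O_0)-\mathcal L(O^c)\|\le N^{(1-\kappa-2\alpha)/2+o(1)}.\tag{9}$$

*Part 2: the jumps leave almost no trace.* Number all cells consecutively, and apply Lemma 5 to each, given the earlier vectors $(\bar y,\Delta V)$ and $\varepsilon_0$. At a total variation cost $\tilde O(N\beta^2)$, we may generate the data as follows. Draw independent Bernoulli$(\beta')$ variables $\xi_k$. Draw cell $k$ from its kernel $P'$ if $\xi_k=1$, and from its jump-free kernel otherwise.

We suppress the contamination of cell $k$ unless all of the following hold.

1. $\xi_{k-R}=\dots=\xi_{k-1}=0$.
2. Cells $k-R,\dots,k+R$ are inspected cells of one block, other than the first.
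3. At the start of cell $k-R$, the factor $V$ is within $\lambda h^{1/2}$ of its value at the start of the block.
4. All pilots so far are good.

The first three rules change the process with probability

$$\tilde O(N\beta^2+\beta/h+Nh\beta)=\tilde O(N^{(r-1)/2}).$$

The fourth is dealt with at the end. Let $\chi_k$ indicate that cell $k$ is contaminated after suppression, and let $\tilde O_1$ be the resulting output.

Let $\mathcal H_k$ be the history through cell $k$. It includes the data, the $\xi_j$, the coins and margins, and the redraws in completed blocks. Fix an event $G$ for the output. Define

$$M_k=P(\text{output}\in G\mid\mathcal H_k)\quad\text{when all cells after }k\text{ are drawn without jumps.}$$

Then $M_0=P(O_0\in G)$, where $\varepsilon_0$ is revealed with the first cell, and the last $M_k$ is the indicator of $\{\tilde O_1\in G\}$. On $\{\chi_k=0\}$ the increment $\Delta M_k$ is conditionally centered. Put

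$$d=\sum_kE\chi_k|\Delta M_k|,\qquad v_k=E(\Delta M_k)^2 .$$

Summing the increments of $M$ and of $M^2$, and using $0\le M\le1$, we obtain

$$|P(\tilde O_1\in G)-P(O_0\in G)|\le d,\qquad\sum_kv_k\le1+2d.\tag{10}$$

Fix $k$ and a history $\mathcal H_{k-R-1}$ for which rules 2–4 hold. Consider the clean and contaminated experiments on cells $k-R,\dots,k+R$. Let $\phi$ be the probability of $G$ when the adjustment is completed from the record with jump-free later cells. It is the same function of the record in both experiments.

Up to errors of negligible mean, $M_{k-1}$ is a conditional expectation of $\phi$ in the clean experiment. On $\{\chi_k=1\}$, the same is true of $M_k$ in the contaminated experiment. Let $\bar\phi$ be the clean mean of $\phi$. Jensen's inequality and Lemma 6 give, up to negligible errors,

$$E[\,|\Delta M_k|\mid\mathcal H_{k-R-1},\chi_k=1]\le E_{\rm cont}|\phi-\bar\phi|+E_{\rm clean}|\phi-\bar\phi|\le\tilde O(N^{\kappa/2})\{\operatorname{Var}_{\rm clean}\phi\}^{1/2}.$$

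In the clean experiment, $M$ is a martingale and $\phi=M_{k+R}$ w.o.p. The actual process follows the clean experiment when $\xi_{k-R}=\dots=\xi_{k+R}=0$, which has probability at least $1/2$. Therefore

$$\operatorname{Var}_{\rm clean}\phi\le2\sum_{|j-k|\le R}E[(\Delta M_j)^2\mid\mathcal H_{k-R-1}]+\text{negligible}.$$

Also $P(\chi_k=1\mid\mathcal H_{k-R-1})\le\beta'$. Summing over at most $N$ cells, and using the Cauchy–Schwarz inequality and (10), we get

$$d\le\tilde O(\beta N^{\kappa/2})\sum_k\Big(\sum_{|j-k|\le R}v_j\Big)^{1/2}+\text{negligible}\le\tilde O(N^{(r-1+\kappa)/2})(1+2d)^{1/2}.$$

Since $\kappa<1-r$, it follows that $d=\tilde O(N^{(r-1+\kappa)/2})$, uniformly in $G$.

The occurrence of a bad pilot is an event for the output. By (9) and (10), its probability under $\tilde O_1$ is at most the sum of the two bounds, plus a negligible term. Outside this event, rule 4 has no effect. Combining the estimates and substituting $N=n^{1/2}$ proves the theorem. ∎

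**Proof of Theorem 2.** Let $\Theta=\int_0^1F(t,V_t)\,dt$ and $\Theta_n=E(\Theta\mid V^h)$. Given $V^h$, the integrals over different blocks are independent. Freezing $V$ at the start of a block shows that each has expected conditional variance $O(h^3)$. Hence $\Theta-\Theta_n=O_P(h)=o_P(n^{-1/4})$. Replace $\Theta$ by $\Theta_n$, which is a function of $V^h$, and apply Theorem 1. ∎

### 6.5 Proofs of Theorems 3 and 4

Throughout, $\eta=1$, there is no drift, and volatility is deterministic. Extended vectors of disjoint intervals are then independent.

**Proof of Theorem 3 for $r>1$.** Fix an integer $p$ and $0<\zeta<\min\{(r-1)/6,\,1/18\}$. For $j=0,\dots,p$, let model $j$ have $\sigma^2=1+jN^{-1/2+\zeta}$ and symmetric jumps $\pm N^{-1/2-\zeta}$ at rate $(p-j)N^{1/2+3\zeta}$. These models belong to the class for large $n$.

Cut the sample into intervals of between $N$ and $2N$ ticks. On each, standardize $\bar y$ to $z$ using the jump-free version of model $j$. By Lemma 1(a), a jump shifts $z$ by a symmetric random vector $v$ with $|v|\le CN^{-\zeta}$. The number of jumps is Poisson with mean $b=O(N^{-1/2+3\zeta})$. Put $K=bE(vv')$.

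Omit the event of three or more jumps, which has probability $O(b^3)$. Expanding the shift likelihood ratios in Hermite polynomials shows that the remaining density relative to $N(0,\mathrm{Id})$ is

$$1+\tfrac12(z'Kz-\operatorname{tr}K)+O_{L^2}(bN^{-4\zeta}+b^2).$$

Under model $p$ we have $z\sim N(0,\mathrm{Id}+K)$. Its density has the same expansion and is at least $1/2$. Summing over the intervals, models $j$ and $p$ satisfy

$$\mathfrak h^2\le CN(b^3+b^2N^{-8\zeta})=O(N^{-1/2+9\zeta}+N^{-2\zeta})\to0 .$$

So the $p+1$ laws of $Y^*$ merge. The $p+1$ laws of $Y^c$ concentrate on disjoint events, because the estimator in Step 0, applied to the whole sample, has error $O_P(N^{-1/2})$. The supremum is thus at least $1-1/(p+1)-o(1)$, and $p$ is arbitrary. ∎

**A family of local alternatives.** The classes increase with $r$, so from now on we may assume $r<1$. Define $\Gamma_I$, $g$ and $Z_i$ with $\hat\sigma=\hat\eta=1$. Let $D=(2\kappa\log N)^{1/2}$, with $\kappa$ chosen below.

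Cut the sample into $\ell\sim N/\lambda^3$ *sites* of $N\lambda^3$ ticks. At the center of each site take a window of $N\lambda^{-4}$ ticks. Write $Z_{(k)}$ for the coefficient at the central tick of site $k$. The $Z_{(k)}$ are independent.

An *active* site has jumps $\pm D(gN)^{-1/2}$, with random signs, at rate $N^{r/2}/\lambda$ on its window. This satisfies (3). At a total variation cost $O(N^{r-1})$, we may assume that an active site has one jump with probability $b=N^{r/2-1+o(1)}$ and none otherwise.

On window $k$, let $\sigma^2=1+\theta_k\lambda^{-4}N^{-\alpha}\varphi_k$, where $\varphi_k$ is the tent function of height one and $|\theta_k|\le1$. Put $\sigma=1$ elsewhere. Condition (A2) holds for large $n$.

On a site $I$, let $z=\Gamma_I^{-1/2}\bar y$ and $u_i=g^{-1/2}\Gamma_I^{-1/2}e_i$. Without jumps, $z$ has covariance $\mathrm{Id}+\theta_kK$, where

$$K=\sum_ic_iu_iu_i',\qquad c_i\ge0,\qquad\delta:=\sum_ic_i=N^{-\alpha+o(1)},$$

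and the sums run over the window. A jump at $i$ shifts $z$ by $\pm Du_i$. By Lemma 1, $\langle u_i,u_j\rangle=1+O(\lambda^{-4})$ on the window. Thus, with or without a jump, w.o.p.

$$|\langle u_i,z\rangle-Z_{(k)}|\le1/\lambda\quad\text{for all }i\text{ in the window}.\tag{11}$$

With probability tending to one, we also have $\max_k|Z_{(k)}|\le CD$, with and without the jumps. We work on these events.

Let $\Lambda_k$ be the likelihood ratio of one jump against none, given $\theta_k$. It is the average, over $i$ and the sign, of

$$\exp\{\pm D\,u_i'(\mathrm{Id}+\theta_kK)^{-1}z-\tfrac12D^2u_i'(\mathrm{Id}+\theta_kK)^{-1}u_i\}.$$

Since $\|K\|=O(\delta)$ and $|Kz|=O(\delta D)$, (11) gives

$$\Lambda_k\asymp\exp(D|Z_{(k)}|-D^2/2).\tag{12}$$

**Proof of Theorem 3 for $2\alpha<r<1$.** Choose $1-r<\kappa<\min(1-2\alpha,\,1-r/2)$. Let the $\theta_k$ and $\xi_k$ be independent fair signs, and make site $k$ active when $\xi_k=1$. Put

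$$M=\ell\,P(|N(0,1)|>D)=N^{1-\kappa+o(1)} .$$

Then $M\delta^2\to\infty$ and $\ell b=o(M)$. For a data vector, let $\mathcal T=\{k:|Z_{(k)}|>D\}$. Fix a small $\zeta>0$ and consider the event

$$G=\Big\{|\mathcal T|\le(1+\zeta)M,\quad\sum_{k\in\mathcal T}\theta_k\ge(1-\zeta)\frac{M\delta D^2}2,\quad\sum_{k\in\mathcal T}\xi_k\le\lambda M^{1/2}\Big\}.$$

For $Y^c$, the variance of $Z_{(k)}$ is $1+\theta_k\delta(1+o(1))$. Its exceedance probability is therefore $(M/\ell)\{1+\theta_k\delta D^2(1+o(1))/2\}$. Each of the three sums in $G$ has variance $O(M)$, so $P(G)\to1$ for $Y^c$ by Chebyshev's inequality.

We show that $P(G)\to0$ for $Y^*$. From here on, $\mathcal T$ is computed from $Y^*$, while $Z_{(k)}$ and $Z^c_{(k)}$ are computed from $Y$ and $Y^c$.

First condition on $\varepsilon_0$, the extended vectors, the jumps, $\xi$, and the randomization of the adjustment. Then $\mathcal T$ is fixed and the $\theta_k$ are independent. The log likelihood ratio of $\theta_k=1$ against $\theta_k=-1$, at the jump-free vector $z$, is at most

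$$z'K(\mathrm{Id}-K^2)^{-1}z\le\delta\{(Z^c_{(k)})^2+1\}.$$

The conditional mean of $\theta_k$ is at most half of this bound. On $\{|\mathcal T|\le2M\}$, the sum $\sum_{\mathcal T}\theta_k$ differs from its conditional mean by $O_P(M^{1/2})=o_P(M\delta)$. Only $o_P(M)$ sites have a jump. Hence, on $G$ and outside an event of vanishing probability,

$$\sum_{k\in\mathcal T}Z_{(k)}^2\ge(1-2\zeta)MD^2 .$$

Since $|\mathcal T|\le(1+\zeta)M$ and $Z_{(k)}^2\le C^2D^2$, at least $c\zeta M$ sites in $\mathcal T$ have $Z_{(k)}^2\ge(1-4\zeta)D^2$. By (12), $\Lambda_k\ge cN^{\kappa(1-8\zeta)}$ at those sites.

Next condition on $\varepsilon_0$, the extended vectors, $\theta$, and the randomization. Again $\mathcal T$ is fixed. The $\xi_k$ are independent, with means

$$\frac{b(\Lambda_k-1)}{2+b(\Lambda_k-1)}\ge-b .$$

As $bN^\kappa\to0$, the conditional mean of $\sum_{\mathcal T}\xi_k$ is then at least

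$$c\zeta MbN^{\kappa(1-8\zeta)}-2Mb=N^{r/2-8\kappa\zeta+o(1)} .$$

Its conditional variance is at most $2M$. Because $r>1-\kappa$, for small $\zeta$ the mean exceeds $\lambda M^{1/2}$ by a power of $N$. The third requirement in $G$ therefore fails, and $P(G)\to0$.

The prior average of $\|\mathcal L(Y^*)-\mathcal L(Y^c)\|$ tends to one, and so does the supremum. ∎

**Proof of Theorem 4.** Take $\theta\equiv0$. Choose $0<u<r/2$ so close to $r/2$ that, with $\kappa=1-u$,

$$e_0:=r/2-u-(1-\kappa^{1/2})^2<0 .$$

Make the sites active independently with probability $N^{-u}$.

Count the active sites with $|Z_{(k)}|>D$. Without jumps, the count has mean at most $\ell N^{-u-\kappa}\le1$. With jumps, it tends to infinity in probability, because its mean is at least $c\,\ell N^{-u}b\to\infty$. So the prior average of $\|\mathcal L(Y)-\mathcal L(Y^c)\|$ tends to one.

Now average over the active set. The sites remain independent, and each has a jump with probability $\bar b=N^{-u}b$. Let $D_0=(2\log N)^{1/2}$, so that $D<D_0<2D$. Let $G_k$ be the event that (11) holds and $|Z_{(k)}|\le D_0$. A Gaussian tail bound and (12) give

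$$P(G_k^c\mid\text{jump})\le N^{-(1-\kappa^{1/2})^2+o(1)},\qquad E(\Lambda_k^21_{G_k}\mid\text{no jump})\le N^{1-2(1-\kappa^{1/2})^2+o(1)} .$$

The squared Hellinger distance between the averaged law of $Y$ and the law of $Y^c$ is therefore at most

$$C\ell\big\{\bar b\,P(G_k^c\mid\text{jump})+\bar b^2+\bar b^2E(\Lambda_k^21_{G_k}\mid\text{no jump})\big\}\le N^{e_0+o(1)}+o(1)\to0 .$$

A conservative adjustment thus has $Y^*=Y$ with probability tending to one under the averaged law. The prior average of $\|\mathcal L(Y^*)-\mathcal L(Y^c)\|$ then also tends to one. ∎
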